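# Which Rényi Entropies Are Concave along the Heat Flow?

Claude

*Autonomous unpublished manuscript*

## Abstract

For which orders $\alpha$ is the Rényi entropy of $X+\sqrt t\,Z$ concave in $t$, whatever the law of $X$ on $\mathbb R^d$? Concavity is known in every dimension for $1\le\alpha\le2$, and for the Tsallis entropy it is known for $1\le\alpha\le3$. We treat the remaining orders through integration by parts, writing the entropy's derivatives with the Feynman–Kac reduction of Kim, Ahn and Chertkov, which represents a power of a heat flow as a weighted diffusion with no squared-score term in its weight. Below order one, both entropies are concave exactly when $\alpha\ge 2(d-1)^2/(2d^2+1)$. This completes the Tsallis range in every dimension. Above order one, Rényi concavity holds up to a critical order, which equals $3$ for $d\le4$, is smaller than $3$ for $d\ge32$, and is $2+\Theta(d^{-1/3})$. In particular, $[1,2]$ is exactly the set of orders that work in all dimensions. The exponent $1/3$ is reached by letting the multiplier in the integration by parts depend on the size of the score. We do not determine the constant in front of $d^{-1/3}$.

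## 1 Introduction

**The problem setting.** Let $\mu$ be a probability measure on $\mathbb R^d$ and let $p_t=\mu*\mathcal N(0,tI)$, so that $\partial_tp_t=\frac12\Delta p_t$. For $\alpha>0$, the Rényi and Tsallis entropies are

$$
h_\alpha(t)=\frac{\log Z_t}{1-\alpha},\qquad T_\alpha(t)=\frac{Z_t-1}{1-\alpha},\qquad Z_t=\int p_t^\alpha\,dx .
$$

At $\alpha=1$ both denote the Shannon entropy. Call $\mu$ *admissible* if $h_\alpha(t)$ is finite for all $t>0$. An entropy is *concave in dimension $d$* if it is a concave function of $t>0$ for every admissible $\mu$ on $\mathbb R^d$. We ask which orders have this property.

**Overview of existing results.** At $\alpha=1$, Costa [1] proved the stronger statement that $e^{2h_1/d}$ is concave. Other orders were studied on the line by Wu, Yu and Guo [10]. Sun [7] proved Tsallis concavity for $\alpha\le3$ when $d=1$ and for $1\le\alpha\le3$ when $d\ge2$, and showed that the endpoint $3$ is sharp. Wu and Yu [9] proved Rényi concavity for $1\le\alpha\le2$ in every dimension. For $d\ge2$, these theorems leave undecided the orders $\alpha<1$ for both entropies, and the orders $2<\alpha\le3$ for the Rényi entropy.

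**Overview of derivations.** The number $Z_t$ is the normalizer of the annealed trajectory $p_t^\alpha$. Kim, Ahn and Chertkov [3] realize such trajectories by a family of weighted diffusions with a scalar parameter $\lambda$. They observe that the squared score drops out of the weight at $\lambda=1/\alpha$. In this representation we obtain

$$
-\frac{\alpha^2}{2}\,h_\alpha''=\underbrace{D}_{\text{diffusion}}+\underbrace{(\alpha-1)(2V-D)}_{\text{reweighting}}, \tag{1}
$$

where $D$ and $V$ are nonnegative functionals of the density $p_t^\alpha/Z_t$. The problem becomes one of comparing $D$ with $V$.

Integrating by parts against a multiple of the score gives an integral identity. Polynomial multipliers suffice below order one. Above order two we use a bounded, state-dependent multiplier that switches on where the squared score crosses its mean.

**Main results.** Put

$$
\alpha_-(d)=\frac{2(d-1)^2}{2d^2+1}.
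$$

> **Theorem 1.1.** Let $d\ge1$ and $\alpha>0$.
>
> 1. $T_\alpha$ is concave in dimension $d$ if and only if $\alpha_-(d)\le\alpha\le3$.
> 2. There is a nonincreasing sequence $\alpha_+(d)\in(2,3]$ such that $h_\alpha$ is concave in dimension $d$ if and only if $\alpha_-(d)\le\alpha\le\alpha_+(d)$.
> 3. We have $\alpha_+(d)=3$ for $d\le4$ and $\alpha_+(d)<3$ for $d\ge32$. For every $d$,
> $$2+\tfrac29\,d^{-1/3}\ \le\ \alpha_+(d)\ \le\ 2+3d^{-1/3}+2d^{-2/3}.$$

In dimensions $2$, $3$ and $4$ the two entropies therefore have the same ranges, namely $[\frac29,3]$, $[\frac8{19},3]$ and $[\frac6{11},3]$. We also find the asymptotically best exponent in Costa's theorem for orders in $[1,2]$ (Prop. 5.4).

**Limitations.** For $d\ge5$ we express $\alpha_+(d)$ through a variational constant and determine the order of $\alpha_+(d)-2$. We do not compute its value.

## 2 Background: The annealed heat flow as a weighted diffusion

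### 2.1 Feynman–Kac reduction

Let $\rho_t=p_t^\alpha$. The heat equation gives $\partial_t\log\rho_t=\frac12\Delta\log\rho_t+\frac1{2\alpha}|\nabla\log\rho_t|^2$. Hence, for every $\lambda$,

$$
\partial_t\rho_t=\frac\lambda2\Delta\rho_t+\frac12\Big[\Big(\frac1\alpha-\lambda\Big)|\nabla\log\rho_t|^2+(1-\lambda)\Delta\log\rho_t\Big]\rho_t .
$$

This is the one-expert family of [3], written in the noising direction. The first term diffuses particles and the second changes their weights. The choice $\lambda=1/\alpha$ gives

$$
\partial_t\rho_t=\frac1{2\alpha}\Delta\rho_t+\frac{\alpha-1}{2\alpha}\,(\Delta\log\rho_t)\,\rho_t . \tag{2}
$$

### 2.2 Profiles and their functionals

Let $\mathcal U$ be the set of smooth positive functions $u$ with $\int u^2=1$ such that every derivative of $\log u$ of positive order has all moments under $u^2dx$. For admissible $\mu$, the *profile* $u_t=(\rho_t/Z_t)^{1/2}$ belongs to $\mathcal U$ (Lemma A.1).

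For $u\in\mathcal U$, the symbols $\mathbb E$, $\operatorname{Var}$, $\operatorname{Cov}$ and the $L^2$ norm $\|\cdot\|$ refer to the measure $u^2dx$. Matrices carry the Frobenius norm. Define

$$
b=\nabla\log u,\quad H=\nabla^2\log u,\quad G=|b|^2,\quad S=\frac{\Delta u}{u}=\operatorname{tr}H+G,\quad Y=S+G,
$$

and

$$
J=\mathbb EG,\qquad M=\mathbb ES^2,\qquad V=\operatorname{Var}S,\qquad D=\mathbb E|H|^2 .
$$

Thus $4J$ is the Fisher information of $u^2$.

## 3 Preliminary lemmas

### 3.1 A state-dependent gauge

Moving particles with velocity $\xi$ while reweighting them at rate $u^{-2}\nabla\cdot(u^2\xi)$ leaves the density $u^2$ unchanged. We take $\xi$ to be a multiple of $b$ that depends on $G$. A constant multiple corresponds to a change of $\lambda$.

> **Lemma 3.1 (Gauge identities).** Let $u\in\mathcal U$, and let $\chi\in C^1[0,\infty)$ be such that $\chi$ and $\chi'$ have polynomial growth. Put $r_\chi=\chi(G)Y+2\chi'(G)\,b^\top Hb$. Then
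> $$\mathbb E\,r_\chi=0,\qquad \mathbb E[S\,r_\chi]=\mathbb E\big[\chi(G)|H|^2+2\chi'(G)|Hb|^2\big]. \tag{3}$$

*Proof.* Write $\delta\xi=\nabla\cdot\xi+2b\cdot\xi$. Integration by parts gives $\mathbb E[F\,\delta\xi]=-\mathbb E[\nabla F\cdot\xi]$. There is no boundary term in the uses below, because the field $F\xi u^2$ and its divergence are integrable.

Take $\xi=\chi(G)b$. Since $\nabla G=2Hb$, we have $\delta\xi=r_\chi$, and $F=1$ gives the first identity. Next, $\partial_iS=\delta(He_i)$. Two integrations by parts give

$$
\mathbb E[S\,\delta\xi]=-\sum_i\mathbb E[\xi_i\,\delta(He_i)]=\sum_{i,k}\mathbb E[H_{ik}\,\partial_k\xi_i].
$$

Substituting $\partial_k\xi_i=\chi H_{ik}+2\chi'b_i(Hb)_k$ gives the second identity. ∎

The choices $\chi=1$ and $\chi(G)=G$ yield

$$
\mathbb ES=-J,\qquad D=\mathbb E[SY]=\operatorname{Cov}(S,Y),\qquad \mathbb E[GY]=-2\,\mathbb E[b^\top Hb]. \tag{4}
$$

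In particular, $V=M-J^2$ and $D=M+\mathbb E[SG]$.

### 3.2 Consequences of the polynomial gauges

Part (a) of the next lemma is the inequality behind Sun's endpoint [7]; see also Lions and Villani [4]. The inequality in (b) is due to Jüngel and Matthes [2], who proved it on the torus. Parts (a)–(c) all follow from their method, and we include the proofs.

> **Lemma 3.2.** Let $u\in\mathcal U$.
>
> (a) $\|G\|\le3\|S\|$, and hence $D\le4M$.
>
> (b) $D\ge\kappa_dM$, where $\kappa_d=\frac{4d-1}{d(d+2)}$. For $d\ge2$, equality holds when $u\propto(1+|x|^2)^{-(d-1)}$.
>
> (c) $D\le\frac{n+4\sqrt n}{2\sqrt n-1}\,V$ for every $n\ge\max(d,2)$.
>
> (d) $D\ge4J^2/d$.

*Proof.* For $\tau\in\mathbb R$ let $A_\tau=H+(1-\tau)bb^\top$. Then $\operatorname{tr}A_\tau=S-\tau G$, and (4) gives

$$
\mathbb E|A_\tau|^2=M+\tau\,\mathbb E[SG]-\tau(1-\tau)\,\mathbb EG^2. \tag{5}
$$

For $n\ge d$ we have $n|A_\tau|^2\ge(\operatorname{tr}A_\tau)^2$. Taking expectations,

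$$
(n-1)M+\tau(n+2)\,\mathbb E[SG]\ \ge\ \tau\big(n-(n-1)\tau\big)\,\mathbb EG^2. \tag{6}
$$

When $n=d$, equality holds if $A_\tau$ is everywhere a multiple of the identity.

**(a)** Put $y=\|G\|/\|S\|$. Nonnegativity of (5) at $\tau=\frac13$, with Cauchy–Schwarz, gives $\frac29y^2\le1+\frac y3$. Thus $y\le3$, and $D=M+\mathbb E[SG]\le4M$.

**(b)** For $d=1$, (6) with $n=\tau=1$ gives $\mathbb E[SG]\ge0$, as required. For $d\ge2$, take $n=d$ and $\tau=d/(d-1)$. The right side of (6) vanishes, so

$$
\mathbb E[SG]\ge-\frac{(d-1)^2}{d(d+2)}M=(\kappa_d-1)M .
$$

If $u\propto v^{-(d-1)}$, then $A_\tau=-(d-1)\nabla^2v/v$. For $v=1+|x|^2$ this is a multiple of the identity. The profile lies in $\mathcal U$ because $4(d-1)>d$.

**(c)** Put $q=\sqrt n$ and $\tau=(q-1)/(q+1)$. After division by $\tau$, (6) reads

$$
(q+1)^2\,\mathbb ES^2+(q^2+2)\,\mathbb E[SG]-(2q-1)\,\mathbb EG^2\ge0 .
$$

The left side equals $\mathbb E\big[Y\big((q^2+4q)S-(2q-1)Y\big)\big]$. Hence $(2q-1)\mathbb EY^2\le(q^2+4q)D$. Combine this with $D^2=\operatorname{Cov}(S,Y)^2\le V\,\mathbb EY^2$.

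**(d)** We have $dD\ge(\mathbb E\operatorname{tr}H)^2=4J^2$. ∎

## 4 Main results: Set-up

### 4.1 A criterion for concavity

Let $\Phi_\theta(h)=(e^{\theta h}-1)/\theta$, with $\Phi_0(h)=h$. Then $\Phi_\theta(h_\alpha)$ is the Rényi entropy at $\theta=0$ and the Tsallis entropy at $\theta=1-\alpha$. For $\theta>0$ it is an entropy power, up to an increasing affine map.

It is convenient to allow profiles that vanish. On the set

$$
\mathcal C=\Big\{u\in W^{2,2}(\mathbb R^d):\ u\ge0,\ \textstyle\int u^2=1\Big\}
$$

define

$$
J=\int|\nabla u|^2,\quad M=\int(\Delta u)^2,\quad V=M-J^2,\quad D=M+\int_{\{u>0\}}\Delta u\,\frac{|\nabla u|^2}{u}.
$$

By (4), these agree with the earlier definitions on $\mathcal U\subset\mathcal C$. Lemma A.2 shows that they are finite and continuous on $\mathcal C$, and that $\mathcal U$ is dense. So the inequalities of Lemma 3.2 between $J,M,V,D$ hold on $\mathcal C$. Also $V>0$, since $\Delta$ has no eigenfunction in $L^2(\mathbb R^d)$.

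> **Proposition 4.1.** Put $Q_\alpha=(2-\alpha)D+2(\alpha-1)V$. Then $\Phi_\theta(h_\alpha)$ is concave in dimension $d$ if and only if $Q_\alpha\ge2\theta J^2$ on $\mathcal C$.

*Proof.* Lemma A.1 justifies the differentiations and integrations by parts below.

**First derivative.** Since $\Delta\log\rho_t=2(S-G)$, the log-weight rate in (2) is $\frac{\alpha-1}{\alpha}(S-G)$. Its mean is $(\log Z_t)'$. By (4), this gives $h_\alpha'=2J/\alpha$. At $\alpha=1$ the same formula is de Bruijn's identity.

**Second derivative.** We have $\Delta(u^2)=2Yu^2$. The normalized form of (2) is therefore

$$
\alpha\,\partial_t(u_t^2)=\big[Y+(\alpha-1)(S-G+2J)\big]u_t^2 .
$$

Moreover $J'=-2\int\Delta u_t\,\partial_tu_t=-\int S\,\partial_t(u_t^2)$. Using $S-G=2S-Y$, we get

$$
-\alpha J'=\mathbb E[SY]+(\alpha-1)\operatorname{Cov}(S,2S-Y)=D+(\alpha-1)(2V-D)=Q_\alpha .
$$

This proves (1). It follows that

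$$
\frac{d^2}{dt^2}\Phi_\theta(h_\alpha)=-\frac{2}{\alpha^2}\,e^{\theta h_\alpha}\,\big(Q_\alpha-2\theta J^2\big)(u_t).
$$

**Conclusion.** Sufficiency is immediate. For necessity, Lemma A.2 says that the profiles $u_t$ of admissible measures are dense in $\mathcal C$, and that $Q_\alpha-2\theta J^2$ is continuous there. ∎

The Rényi criterion is thus $Q_\alpha\ge0$. The Tsallis criterion is

$$
Q^{T}_\alpha:=Q_\alpha+2(\alpha-1)J^2=(2-\alpha)D+2(\alpha-1)M\ \ge\ 0 . \tag{7}
$$

Both hold for $1\le\alpha\le2$, where the coefficients are nonnegative.

### 4.2 A one-parameter family of profiles

> **Lemma 4.2.** Let $u\propto(1-|x|^2)_+^{j/2}$ with $j>3$, or $u\propto(1+|x|^2)^{j/2}$ with $j<-d/2$. Put $N=j+\frac d2$ and $C=\frac{djN(N-1)}{2(j-1)}>0$. Then $u\in\mathcal C$ and
> $$\frac{J^2}C=\frac{djN}{2(j-1)(N-1)},\qquad \frac MC=\frac{(d+2)(j-2)}{2(j-3)},$$
> $$\frac VC=\frac{d+2}{(j-1)(j-3)}+\frac{2j}{d+2j-2},\qquad \frac DC=\frac{2j}{j-2}+\frac{2(d+2)}{(j-2)(j-3)} .$$

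*Proof.* The restrictions on $j$ ensure that $u\in W^{2,2}$. Let $\varepsilon=\operatorname{sign}j$, $s=\varepsilon|x|^2$ and $v=1-s$. On $\{u>0\}$,

$$
\varepsilon G=j^2sv^{-2},\qquad \varepsilon S=-dj\,v^{-1}+j(j-2)\,sv^{-2}.
$$

For either sign, beta integrals give $\mathbb E[sv^{-2}]=\frac{dN}{2j(j-1)}$ and

$$
\mathbb Ev^{-2}=\frac{2C}{dj^2},\qquad \mathbb E[sv^{-3}]=\frac{C}{j^2(j-2)},\qquad \mathbb E[s^2v^{-4}]=\frac{(d+2)C}{2j^2(j-2)(j-3)} .
$$

These yield the values of $J^2$ and $M$, and also

$$
\frac{\mathbb E[SG]}{C}=-\frac{dj}{j-2}+\frac{(d+2)j}{2(j-3)} .
$$

The other two formulas follow from $V=M-J^2$ and $D=M+\mathbb E[SG]$. ∎

## 5 Main results: Ranges of concavity

### 5.1 Result 1: Order below one $\implies$ a common threshold

> **Proposition 5.1.** Let $0<\alpha<1$. Each of $T_\alpha$ and $h_\alpha$ is concave in dimension $d$ if and only if $\alpha\ge\alpha_-(d)$.

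*Proof.* **Concavity.** By Lemma 3.2(b),

$$
Q^T_\alpha\ge\big[(2-\alpha)\kappa_d-2(1-\alpha)\big]M=(2-\kappa_d)\big(\alpha-\alpha_-(d)\big)M . \tag{8}
$$

Also $Q_\alpha=Q_\alpha^T+2(1-\alpha)J^2\ge Q^T_\alpha$. Both criteria therefore hold when $\alpha\ge\alpha_-(d)$.

**Failure for Tsallis entropy.** If $\alpha<\alpha_-(d)$, then $d\ge2$. The profile in Lemma 3.2(b) gives equality in (8), so $Q_\alpha^T<0$ for that profile.

**Failure for Rényi entropy.** By continuity, there is a compactly supported $u\in\mathcal C$ with $Q^T_\alpha(u)<0$. Let $w_R(x)=R^{-d/2}u((x-x_R)/R)$, with $x_R$ chosen so that $u$ and $w_R$ have disjoint supports. For $0<\eta<1$, set

$$
\tilde u=\sqrt\eta\,u+\sqrt{1-\eta}\,w_R\in\mathcal C .
$$

As $R\to\infty$, the triple $(J,M,D)(\tilde u)$ tends to $\eta\,(J,M,D)(u)$. Hence

$$
Q_\alpha(\tilde u)\longrightarrow\eta\,Q^T_\alpha(u)+2(1-\alpha)\eta^2J(u)^2,
$$

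which is negative for small $\eta$. ∎

### 5.2 Result 2: Order above two $\implies$ a window of width $d^{-1/3}$

**Particle interpretation.** The following picture is only motivation and is not used in the proofs. Suppose that $u_t^2$ is concentrated in a thin spherical shell of radius $r$ in high dimension, so that $J\approx d^2/(4r^2)$. The diffusion in (2) increases $r^2/d$ at rate $1/\alpha$. The weights favour the inner side of the shell and decrease $r^2/d$ at rate $1-1/\alpha$. For $\alpha>2$ the shell contracts, so $J$ grows and $h_\alpha$ is convex. The spreading of the shell works against this, and balancing the two effects produces the scale $d^{-1/3}$.

Define

$$
\Lambda_d=\sup_{u\in\mathcal C}\frac DV=\sup_{u\in\mathcal U}\frac DV .
$$

Lemma 3.2(c) bounds $\Lambda_d$ by a multiple of $\sqrt d$. The state-dependent gauge improves this to the correct order.

> **Proposition 5.2.** For every $d\ge1$, we have $\Lambda_d\le9d^{1/3}$.

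*Proof.* **Step 1 (reductions).** Lemma 3.2(c) gives $\Lambda_d\le4$ for $d\le4$, and $\Lambda_d\le\sqrt d+4$ for $d\ge4$. These bounds are at most $9d^{1/3}$ when $d\le5^6$.

Let $d>5^6$, and suppose that some $u\in\mathcal U$ has $D>9d^{1/3}V$. Since $D$ and $V$ scale in the same way under dilations, we may assume $V=1$. Then $D>225$. Put

$$
\tilde S=S+J,\qquad \Gamma=G-J,\qquad \gamma=\|\Gamma\| .
$$

Both $\tilde S$ and $\Gamma$ are centred, $\|\tilde S\|=1$, and $Y=\tilde S+\Gamma$. By (4),

$$
D=1+\mathbb E[\tilde S\Gamma]\le1+\gamma . \tag{9}
$$

In particular, $\gamma>224$, $\gamma\ge0.99D$ and $\mathbb E[\tilde S\Gamma]\ge0$.

**Step 2 (the gauge).** With $z=(G-J)/\gamma$, take

$$
\chi(G)=1+\frac{z}{1+|z|},\qquad \chi'(G)=\frac1{\gamma(1+|z|)^2}.
$$

Since $G=J+\gamma z$ and $\mathbb Ez^2=1$, we have

$$
0<\chi<2,\qquad G\chi'\le\frac J\gamma+\frac14,\qquad \mathbb E\frac1{\chi'}\le4\gamma . \tag{10}
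$$

**Step 3 (the Hessian in the score direction).** Let $W=\mathbb E[\chi'|Hb|^2]$. Because $\mathbb Er_\chi=0$, we may replace $S$ by $\tilde S$ in (3). We discard the nonnegative term $\chi|H|^2$ and use $|b^\top Hb|\le\sqrt G\,|Hb|$. This gives

$$
2W\le2\|Y\|+2\,\mathbb E\big[|\tilde S|\,\chi'\sqrt G\,|Hb|\big]\le2(1+\gamma)+W+\mathbb E[\tilde S^2G\chi'].
$$

By (10) and $\gamma>224$,

$$
W\le2\gamma+\frac94+\frac J\gamma\le2.1\,\gamma+\frac J\gamma . \tag{11}
$$

**Step 4 (concentration of the squared score).** We have $\mathbb E[GY]=\mathbb E[\Gamma Y]=\gamma^2+\mathbb E[\tilde S\Gamma]\ge\gamma^2$. So (4) gives $\gamma^2\le2\,\mathbb E|b^\top Hb|$. Pointwise,

$$
|b^\top Hb|\le\sqrt J\,|Hb|+|H|\sqrt G\,\big(\sqrt G-\sqrt J\big)_+\le\sqrt J\,|Hb|+|H|\,|\Gamma| .
$$

Cauchy–Schwarz and (10) give $\mathbb E|Hb|\le2\sqrt{\gamma W}$. Therefore

$$
\gamma^2\le4\sqrt{J\gamma W}+2\gamma\sqrt D .
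$$

By (9), $2\sqrt D\le2\sqrt{1+\gamma}\le\gamma/7$. Inserting (11) and writing $y=\gamma^2/J$, we obtain

$$
\tfrac67\,y\le4\sqrt{2.1\,y+1}.
$$

This forces $y\le50$, that is, $\gamma^2\le50J$.

**Step 5 (the dimension).** By Lemma 3.2(d), $J\le\frac12\sqrt{dD}$. Hence

$$
(0.99D)^2\le\gamma^2\le25\sqrt{dD}.
$$

It follows that $D^{3/2}<27\sqrt d$, which contradicts $D>9d^{1/3}$. ∎

> **Proposition 5.3.** For $\alpha\ge1$, $h_\alpha$ is concave in dimension $d$ if and only if
> $$\alpha\le\alpha_+(d):=2+\frac2{\Lambda_d-2}.$$
> The sequence $\alpha_+(d)$ lies in $(2,3]$, is nonincreasing, and satisfies Theorem 1.1(3). In addition, $\alpha_+(d)\ge2(\sqrt d+1)^2/(d+2)$ for $d\ge4$.

*Proof.* **The threshold.** Letting $j\downarrow3$ in Lemma 4.2 gives $D/V\to4$. Thus $4\le\Lambda_d<\infty$. For $\alpha>2$, the criterion $Q_\alpha\ge0$ holds on $\mathcal C$ exactly when $(\alpha-2)\Lambda_d\le2(\alpha-1)$. This is the stated condition. The orders $1\le\alpha\le2$ were covered in Section 4.1.

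**Monotonicity.** Both $D$ and $V$ are additive over product profiles. For a one-dimensional Gaussian profile they tend to zero as its width grows. Hence $\Lambda_{d+1}\ge\Lambda_d$.

**Lower bounds on $\alpha_+$.** Lemma 3.2(c) with $n=4$ gives $\Lambda_d=4$ for $d\le4$, so $\alpha_+(d)=3$ there. The same lemma with $n=d$ gives the additional bound in the statement. Proposition 5.2 gives $\alpha_+(d)\ge2+\frac29d^{-1/3}$.

**Dimension 32.** For $d=32$ and $j=12$, Lemma 4.2 gives $D/C=\frac{142}{45}$ and $V/C=\frac{26}{33}$. So $\Lambda_{32}\ge\frac{781}{195}>4$, and $\alpha_+(d)<3$ for all $d\ge32$.

**Upper bound on $\alpha_+$.** Put $n=d+2$, $k=n^{2/3}>2$ and $j=k+2$. By Lemma 4.2,

$$
\frac VC=\frac n{k^2-1}+\frac{2j}{n+2k},\qquad \frac{D-2V}C\ge\frac{2j}k-\frac{4j}{n+2k}=\frac{2jn}{k(n+2k)} .
$$

Since $(k+2)(k^2-1)\ge k^3$, we conclude that

$$
\alpha_+(d)-2\le\frac{2V}{D-2V}\le\frac{k(n+2k)}{(k+2)(k^2-1)}+\frac{2k}n\le\frac n{k^2}+\frac2k+\frac{2k}n=3n^{-1/3}+2n^{-2/3}.
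$$

This implies the stated bound because $n>d$. ∎

*Proof of Theorem 1.1.* Parts 2 and 3 follow from Propositions 5.1 and 5.3. Part 1 follows from Proposition 5.1 when $\alpha<1$, and from (7) when $1\le\alpha\le2$.

For $\alpha>2$, Part 1 is Sun's theorem, which we recover as follows. Lemma 3.2(a) gives $Q^T_\alpha\ge(6-2\alpha)M$. The coefficient cannot be improved, because $D/M\to4$ as $j\downarrow3$ in Lemma 4.2. ∎

### 5.3 Result 3: Order different from one $\implies$ a smaller Costa exponent

Let $\theta_d(\alpha)$ be the supremum of those $\theta$ for which $\Phi_\theta(h_\alpha)$ is concave in dimension $d$. By Proposition 4.1, it equals $\inf_{\mathcal C}Q_\alpha/(2J^2)$. Costa's theorem and the Gaussian example give $\theta_d(1)=2/d$.

> **Proposition 5.4.** For every $d$ and every $\alpha\ne1$, we have $\theta_d(\alpha)<2/d$. There is an absolute constant $C_0$ such that, for $1\le\alpha\le2$,
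> $$\frac2d\Big(2-\alpha+\frac29(\alpha-1)d^{-1/3}\Big)\le\theta_d(\alpha)\le\frac2d\Big(2-\alpha+C_0d^{-1/3}\Big).$$
> In particular, $\theta_d(2)=\Theta(d^{-4/3})$.

*Proof.* **Failure of the exponent $2/d$.** Fix $d$ and let $|j|\to\infty$ in Lemma 4.2. Up to errors $O(j^{-2})$,

$$
\frac DC=2+\frac4j,\qquad \frac VC=1-\frac{d-2}{2j},\qquad \frac{4J^2}{dC}=2+\frac4j .
$$

Therefore

$$
\frac{Q_\alpha-4J^2/d}{C}=-\frac{(\alpha-1)(d+2)}{j}+O(j^{-2}).
$$

This is negative when $|j|$ is large and $j$ has the sign of $\alpha-1$.

**Lower bound.** We have $Q_\alpha\ge\big(2-\alpha+2(\alpha-1)/\Lambda_d\big)D$. Apply Proposition 5.2 and Lemma 3.2(d).

**Upper bound.** Take $j=3+d^{2/3}$ in Lemma 4.2. Then $2J^2/C\ge d$, $D/C=2+O(d^{-1/3})$ and $V/C=O(d^{-1/3})$, with absolute implied constants. ∎

## 6 Related works and scope

**Entropy along the heat flow.** The term $D$ in (1) is, up to normalization, the classical dissipation of Fisher information. It appears in McKean [5] and in Villani's proof [8] of Costa's theorem. Savaré and Toscani [6] obtained a Rényi version of Costa's theorem for a nonlinear diffusion adapted to the order. Here the flow remains linear.

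The closest works are those of Sun [7] and of Wu and Yu [9]. They also reduce concavity to functional inequalities, Sun by means of a nonlinear transformation of the heat equation. Both treat entropy powers as well, and [9] covers weighted manifolds. We claim no novelty in Theorem 1.1 for $d=1$, for Rényi orders in $[1,2]$, or for Tsallis orders $\alpha\ge1$.

**Integration by parts.** The combination of polynomial identities with a trace inequality in Lemma 3.2 was developed by Jüngel and Matthes [2] for a fourth-order equation. Proposition 5.1 rests on their inequality. What we add there is its equality case on $\mathbb R^d$, its application to the heat flow, and the dilution argument for the Rényi entropy.

**Weighted diffusions.** The $\lambda$-family and the cancellation at $\lambda=1/\alpha$ are taken from Kim, Ahn and Chertkov [3]. They use these to bound the weights of a sampler, and do not study entropy concavity.

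## 7 Discussion

### 7.1 Summary of contributions

**Primary contributions.** We determined the range of Tsallis concavity in every dimension, and the range of Rényi concavity for $d\le4$. For the Rényi entropy in higher dimensions, we found the exact lower endpoint and proved that the upper endpoint is $2+\Theta(d^{-1/3})$. The two ranges differ for every $d\ge32$, and the dimension-free interval $[1,2]$ of [9] cannot be enlarged.

**Secondary contributions.** Costa's exponent $2/d$ is valid only at order one. For $1\le\alpha<2$ the best exponent is asymptotic to $2(2-\alpha)/d$, and at $\alpha=2$ it has order $d^{-4/3}$.

### 7.2 Limitations of theoretical results

The largest dimension with $\alpha_+(d)=3$ lies between $4$ and $31$, and we have not located it. We have not shown that $d^{1/3}(\alpha_+(d)-2)$ converges, or that radial profiles suffice to compute $\Lambda_d$.

## Appendix A: Regularity and approximation

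> **Lemma A.1.** Let $\mu$ be admissible and let $0<t_0<t_1<t_2$. Let $\Pi$ be a finite, possibly empty, product of derivatives of positive order of $\log p_t(x)$ in $(t,x)$. Then there is a constant $c$ such that
> $$p_t^\alpha\,|\Pi|\le c\,p_{t_2}^\alpha\qquad\text{on }[t_0,t_1]\times\mathbb R^d .$$
> In particular $u_t\in\mathcal U$, and $Z_t$ and $J(u_t)$ may be differentiated under the integral sign.

*Proof.* Let $\mathbb E_x$ denote expectation over $y$ under the posterior law proportional to $e^{-|x-y|^2/2t}\mu(dy)$. Each factor of $\Pi$ is a polynomial in posterior moments of $x-y$, with coefficients bounded on $[t_0,t_1]$. By Hölder's inequality, $|\Pi|\le c\,\mathbb E_x[1+|x-y|^m]$ for some $m$.

Put $\epsilon=\frac1{2t}-\frac1{2t_2}$, which is bounded away from zero. Then

$$
L:=\mathbb E_xe^{\epsilon|x-y|^2}=\Big(\frac{t_2}t\Big)^{d/2}\frac{p_{t_2}(x)}{p_t(x)}\ge1 .
$$

With $a=\min(\alpha,1)$, we have $1+r^m\le c\,e^{a\epsilon r^2}$ for all $r\ge0$. Jensen's inequality gives $|\Pi|\le cL^a\le cL^\alpha$, which is the stated bound. The majorant $p_{t_2}^\alpha$ is integrable because $\mu$ is admissible. ∎

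> **Lemma A.2.** For each $\alpha>0$, the profiles $u_t$ of admissible measures are dense in $\mathcal C$ in the $W^{2,2}$ norm. The functionals $J,M,V,D$ are finite and continuous on $\mathcal C$.

*Proof.* **Density.** By truncation and mollification, the normalized functions

$$
u\propto\zeta+\epsilon\,e^{-\sqrt{1+|x|^2}},\qquad 0\le\zeta\in C_c^\infty,\quad\epsilon>0,
$$

are dense in $\mathcal C$. For such $u$, all derivatives of $\log u$ of positive order are bounded.

Let $\mu$ have density $p_0\propto u^{2/\alpha}$. It has exponential tails and is admissible. The bounds $|\nabla^kp_0|\le c_kp_0$ pass to $p_t$ by convolution. Since $\log p_0$ is Lipschitz, we also have $p_t\le cp_0$ for $t\le1$. Dominated convergence now gives $u_t\to u$ in $W^{2,2}$ as $t\downarrow0$.

**Continuity.** Only $D$ needs an argument. Put $f(u)=\mathbf 1_{\{u>0\}}|\nabla u|^2/u$. Lemma 3.2(a) says that $\int f(u)^2\le9\int(\Delta u)^2$ on $\mathcal U$. By density and Fatou's lemma, the same bound holds on $\mathcal C$. Thus $D$ is finite.

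Let $u_n\to u$ in $\mathcal C$. Every subsequence has a further subsequence along which $f(u_n)\to f(u)$ almost everywhere on $\{u>0\}$. Since $f(u_n)$ is bounded in $L^2$, it converges weakly to $f(u)$ in $L^2(\{u>0\})$.

The gradient of a Sobolev function vanishes almost everywhere on its zero set. Applying this fact to $u$ and then to each $\partial_iu$ shows that $\Delta u=0$ almost everywhere on $\{u=0\}$. Finally, $\Delta u_n\to\Delta u$ strongly in $L^2$. Hence $\int\Delta u_n\,f(u_n)\to\int\Delta u\,f(u)$, and $D(u_n)\to D(u)$. ∎
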